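# An Exact Condition for Sacrificial Interception to Defeat Every Continuous Defense in the Two vs Two Target Defense Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the planar two vs two target defense game with point capture and faster, single-use defenders, Das et al. showed that an attacker can win the game for its team by intercepting a defender that follows the nominal assignment-based policy. We determine how far this tactic extends. We consider all deterministic defenses whose trajectories depend continuously on those of the attackers until the first capture, and we let the attack depend on the defense. We find the exact set of initial states from which every such defense loses. Besides the states already lost under assignment, it contains a region in which an Apollonius disc cuts an ellipse. This region has nonempty interior for every speed ratio and includes the example of Das et al. In it, every measurable state feedback also has a losing Filippov solution, although a discontinuous defense with memory wins. For $N$ vs $N$ games with a fixed pairing, we show that the uniform pairwise margin an assignment-based policy needs against interception is exactly the $N$-th root of the speed ratio.

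## I. Introduction

Target defense games go back to Isaacs [2]. With one attacker and one faster defender they are solved by the Apollonius circle, and a continuous feedback law comes arbitrarily close to the value [3]. Team games are usually treated by solving one-vs-one (1v1) or other small subgames and then matching defenders to attackers [4]–[7].

Das et al. [1] found a weakness in this approach. If a defender is spent on whichever attacker it touches, then an attacker can throw itself in front of the defender assigned to its teammate. They gave sufficient conditions for this to succeed against one particular policy in the two vs two (2v2) game. One might expect a better policy to remove the threat, since a faster agent can pass slower ones while staying arbitrarily close to a straight line [8]. Passing, however, requires choosing a side. We show that a continuous defense cannot postpone this choice, and we compute the cost of making it in advance.

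Topological obstructions to continuous strategies are known in other settings. The closest result is due to Bollobás, Leader and Walters [9, Theorem 7]. They applied Brouwer's theorem to a family of constant-velocity lion paths to show that a man in a disc has no continuous winning strategy against an equally fast lion. Our attack uses the same kind of family. Related obstructions motivate hybrid feedback for avoiding a fixed obstacle from a set of initial states [10], [11]. In our problem the initial state is fixed, the plane is unbounded and the interceptor is slower. The obstruction appears only when the defender's deadline is tight enough, and we find the exact deadline.

*Statement of contributions.* For the planar game with point capture and deterministic defenses, we give:

1. a necessary and sufficient condition for the attackers to defeat every continuous defense in the 2v2 game (Theorems 1 and 3);
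2. extensions of the attack to Filippov solutions of measurable state feedbacks and, under an interception condition, to the distance payoff (Corollaries 1 and 2);
3. a proof that continuity strictly shrinks the defenders' winning region (Corollary 3 and Section V); and
4. the sharp uniform margin for assignment-based policies with $N$ fixed pairs (Theorem 2).

*Organization of the paper.* Section II defines the game and the class of defenses. Section III reviews the assignment solution. Section IV proves the main results, Section V applies them to examples, and Section VI lists open questions.

## II. Problem Formulation

### A. Notations

The Euclidean norm is $|\cdot|$, the segment from $x$ to $y$ is $\mathcal L(x,y)$, and $u(s)=(\cos s,\sin s)$. The positions of the agents are $A_i(t)$ and $D_j(t)$, with initial values $A_i$ and $D_j$. In arguments about a single pair, $A$ and $D$ without subscripts denote current positions.

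### B. Problem Statement

We use the model of [1]. The target $T$ is the origin of the plane. Attacker paths are $\nu$-Lipschitz, where $0<\nu<1$, and defender paths are $1$-Lipschitz. Each team has two agents, except in Section IV-B. No attacker starts at $T$ or at a defender's position.

When an attacker and a defender in play meet, both are removed. If more agents meet at one point, as many pairs as possible are removed. The attackers win if one of them reaches $T$, even if it is captured there. The defenders win if they capture all attackers before this happens.

The payoff $J$ is the closest approach to $T$ by an attacker in play. It agrees with the terminal payoff of [1] when attackers stop at their closest points. *Phase I* lasts until the first capture or arrival at $T$.

An *attack* is a choice of attacker paths. A *defense* is a nonanticipative map from attacks to defender paths: attacks that agree on $[0,t]$ receive responses that agree on $[0,t]$.

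**Definition 1 (Continuous Defense).** A defense is *continuous* if the following holds for every attack and every time $t$ before the end of its Phase I. Whenever a sequence of attacks converges to it uniformly on $[0,t]$, the responses converge to its response uniformly on $[0,t]$.

Nothing is required after the first capture. The class includes every feedback law that is locally Lipschitz along Phase I plays. Such a law may use the positions of all agents, a clock, and continuous internal states.

*Gap in the Literature.* The conditions in [1] are only sufficient, and they concern a single defense. We address two questions.

**Problem 1.** From which initial states does every continuous defense lose to some attack?

**Problem 2.** How large a margin in the 1v1 games allows an assignment-based policy to withstand interception?

As in [1], the attackers know the defense when they choose their attack.

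## III. Existing Solution

### A. Solution of 1v1 Game

For $\mu\in[\nu,1)$, the Apollonius disc of a pair at ratio $\mu$ is
$$\mathcal A_\mu(A,D)=\{x:|x-A|\le\mu|x-D|\}.$$
Its center is $C=(A-\mu^2D)/(1-\mu^2)$ and its radius is $\rho=\gamma|A-D|$, where $\gamma=\mu/(1-\mu^2)$. Let $\phi_\mu(A,D)$ be its distance from $T$. Then $\phi_\mu>0$ exactly when $|A|>\mu|D|$.

Under the *$\mu$-law*, the defender moves at speed $\nu/\mu$ toward the point of this disc nearest to $T$. The law is smooth where $A\ne D$ and $\phi_\mu>0$. The case $\mu=\nu$ is the nominal law of [1]. The monotonicity below is standard. We give a proof because we also need termination.

**Lemma 1.** *If $\phi_\mu>0$ initially, then under the $\mu$-law $\phi_\mu$ never decreases and capture occurs in finite time.*

*Proof.* Rescale time so that $\dot A=\mu w$ with $|w|\le1$, and $|\dot D|=1$. Put $e=(A-D)/|A-D|$, $n=-C/|C|$ and $S=|e+\mu n|=|n+\mu e|$. The law reads $\dot D=(e+\mu n)/S$. Differentiating $\phi_\mu=|C|-\rho$ gives
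$$\dot\phi_\mu=\gamma\,[S-w\cdot(n+\mu e)]\ge0 .$$
Let $k=\rho/|C|<1$ and $\hat A=A/|A|$. Since $A=-|C|(n+\mu ke)$,
$$-\hat A\cdot(n+\mu e)\ge|n+\mu ke|-\mu(1-k)\ge1-\mu .$$
Hence $|(1-\mu^2)\hat A+n+\mu e|^2\le S^2-(1-\mu^2)(1-\mu)^2$. Using $S\le2$,
$$\frac{d}{dt}(|A|-\phi_\mu)\le\gamma\big[\,|(1-\mu^2)\hat A+n+\mu e|-S\,\big]\le-\frac{\mu(1-\mu)^2}{4}.$$
The attacker lies in its own disc, so $|A|-\phi_\mu\ge0$ and the play must end. ∎

### B. Bottleneck Assignment

Write $\mathcal A_{ij}=\mathcal A_\nu(A_i,D_j)$ and $\phi_{ij}=\phi_\nu(A_i,D_j)$. The assignment payoff is
$$\Phi=\max\{\min(\phi_{11},\phi_{22}),\ \min(\phi_{12},\phi_{21})\}.$$
The nominal policy chooses a maximizing assignment and applies the $\nu$-law to each pair. When $\Phi>0$, it is a continuous defense by Lemma 1.

Let $a_i=|A_i|/\nu$ and $d_j=|D_j|$ be the travel times to $T$. Unless stated otherwise, we label the agents so that $a_1\le a_2$ and $d_1\le d_2$. Then
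$$\Phi>0\iff d_1<a_1\ \text{ and }\ d_2<a_2 .$$

The quantity $t+|x(t)|$ is nondecreasing along defender paths and strictly increasing along attacker paths. In particular,
$$D_j\text{ cannot stop a straight run of }A_i\text{ to }T\text{ if }d_j\ge a_i. \tag{1}$$
So if $\Phi=0$, the attackers defeat every defense by running straight to $T$. It remains to treat $\Phi>0$.

## IV. Main Results

The outcome is decided by the time $D_1$ needs to reach $T$ if it must pass $A_2$ on a side chosen in advance. Assume $d_1<a_2$, and put
$$L=\mathcal L(D_1,T),\qquad f(x)=|x-D_1|+|x| .$$

**Definition 2 (Committed Arrival Time).** If $\mathcal A_{21}$ misses $L$, let $\tau=d_1$. Otherwise let $H_\pm$ be the closed half-planes bounded by the line through $L$, and let
$$\tau=\min\Big\{\max_{\mathcal A_{21}\cap H_+}f,\ \max_{\mathcal A_{21}\cap H_-}f\Big\}.$$

When $\Phi>0$, the inequality $\tau\ge a_1$ says that $\mathcal A_{21}$ crosses $L$ and reaches the ellipse $\{f=a_1\}$ on both sides. A similar maximization of a two-leg travel time occurs in the successive pursuit of two evaders [12]. Theorems 1 and 3 below show that
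$$\boxed{\ \text{some continuous defense wins against all attacks}\iff\Phi>0\ \text{ and }\ \min\{d_2,\tau\}<a_1.\ }$$

When $\mathcal A_{21}$ meets $L$, we choose coordinates with $D_1=(-d_1,0)$ and with $A_2$ in the closed upper half-plane $H_+$. Let $\omega_0\in[0,\pi]$ be the argument of $A_2-D_1$. We use three facts.

- **(G1)** The disc $\mathcal A_{21}$ contains neither endpoint of $L$, so it meets the horizontal axis only in the relative interior of $L$.
- **(G2)** Reflection in the axis maps $\mathcal A_{21}\cap H_-$ into $\mathcal A_{21}$. Hence $\tau=\max_{\mathcal A_{21}\cap H_-}f$.
- **(G3)** For $x\in\mathcal A_{21}$, the angle between $x-D_1$ and $A_2-D_1$ is at most $\arcsin\nu$. In particular, $\omega_0\le\arcsin\nu$.

### A. Interception against Continuous Defenses

We first find an arc across the route of $D_1$, every point of which $A_2$ can reach early.

**Lemma 2.** *Let $\Phi>0$ and $\tau\ge a_1$. There are $t_0\in(0,d_1)$ and $\beta,\theta\in(0,\pi/2)$ such that, with $R=a_1-t_0$, $P(s)=Ru(s)$ and $I=[\pi-\theta,\pi+\theta]$:*

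*(a) $P(\pi\mp\theta)=D_1+t_0u(\pm\beta)$ and $\omega_0+\beta<\pi/2$;*

*(b) $|A_2|\le d_1-(1-\nu)t_0$;*

*(c) $|P(s)-A_2|\le\nu t_0$ for all $s\in I$.*

*Proof.* Since $\tau>d_1$, the disc meets $L$. On the convex set $\mathcal A_{21}\cap H_-$, the function $f$ takes the values $d_1<a_1$ and $\tau\ge a_1$. Choose $P_-$ in this set with $f(P_-)=a_1$. By (G1) it is off the axis, and by (G2) its mirror image $P_+$ lies in $\mathcal A_{21}$. Write $P_\pm=D_1+t_0u(\pm\beta)$ with $0<\beta<\pi$. By (G3), $\omega_0+\beta<\pi/2$.

The point $Q=D_1+t_0u(0)$ is as far from $D_1$ as $P_-$ is, and it is closer to $A_2$. So $|Q-A_2|\le\nu t_0$ and $Q\in\mathcal A_{21}$. By (G1), $t_0<d_1$ and $|Q|=d_1-t_0$. The triangle inequality gives (b).

The points $P_\pm$ have norm $R$. Their first coordinate is negative because $t_0<d_1$. This defines $\theta$ and gives (a).

On the circle $|P|=R$, the inequality in (c) reads
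$$2P\cdot A_2\ge R^2+|A_2|^2-\nu^2t_0^2 .$$
It holds at $P_\pm$, and its right side is positive because $|A_2|>\nu d_1$. Each $P(s)$ with $s\in I$ equals $\lambda_+P_++\lambda_-P_-$ with $\lambda_\pm\ge0$ and $\lambda_++\lambda_-\ge1$. So it holds at $P(s)$ too. ∎

For $s\in I$, define *attack $s$* as follows. Attacker $A_1$ runs straight to $T$ at full speed, and $A_2$ follows
$$b_s(t)=A_2+\frac{t}{t_0}\,(P(s)-A_2).$$
This path is admissible by Lemma 2(c).

**Lemma 3.** *In the setting of Lemma 2, let $p_s(t)$ be continuous on $I\times[0,t_0]$ and $1$-Lipschitz in $t$, with $p_s(0)=D_1$. Then for some $s\in I$,*
$$p_s(t)=b_s(t)\text{ for some }t\le t_0,\quad\text{or}\quad|p_s(t_0)|\ge R. \tag{2}$$

*Proof.* Suppose not. Then $b_s(t)-p_s(t)$ never vanishes on the rectangle, so it has a continuous argument $\omega(s,t)$ with $\omega(s,0)=\omega_0$.

On the sides $s=\pi\mp\theta$, Lemma 2(a) gives
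$$u(\pm\beta)\cdot(b_s(t)-D_1)\ge t_0-\nu(t_0-t)\ge t\ge u(\pm\beta)\cdot(p_s(t)-D_1).$$
So $\cos(\omega\mp\beta)\ge0$ along these sides. Since $|\omega_0\mp\beta|<\pi/2$, continuity yields
$$|\omega(\pi\mp\theta,t_0)\mp\beta|\le\pi/2 .$$

On the side $t=t_0$ we have $P(s)\cdot(P(s)-p_s(t_0))>0$. Hence there is a single integer $k$ such that
$$|\omega(s,t_0)-s-2\pi k|<\pi/2\qquad\text{for all }s\in I .$$

At the two corners these estimates give $|\pi-\theta-\beta+2\pi k|<\pi$ and $|\pi+\theta+\beta+2\pi k|<\pi$. As $0<\theta+\beta<\pi$, the first forces $k=0$ and the second forces $k=-1$, a contradiction. ∎

**Theorem 1 (Condition for Defeating Every Continuous Defense).** *Let $\Phi>0$ and $a_1\le\min\{d_2,\tau\}$. Then every continuous defense loses to attack $s$ for some $s\in I$.*

*Proof.* We first show that under attack $s$, whatever the defenders do, the only capture possible before $t_0$ is between $D_1$ and $A_2$.

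- By (1), $D_2$ cannot stop $A_1$.
- For $t<t_0$ we have $t+|b_s(t)|<t_0+R=a_1\le d_2$. So $D_2$ cannot meet $A_2$ before $t_0$.
- We have $|A_1|<|A_2|$, because $a_1\le d_2<a_2$. If $D_1$ meets $A_1$ at time $t$, then Lemma 2(b) gives
$$d_1-t\le|A_1|-\nu t<d_1-(1-\nu)t_0-\nu t,$$
so $t>t_0$.

Next, suppose the path of $D_1$ satisfies (2). Then either $D_1$ is removed with $A_2$ before $t_0$, or $t_0+|D_1(t_0)|\ge a_1$. In both cases $A_1$ reaches $T$.

Now suppose that a continuous defense loses to none of these attacks. Then (2) fails for every $s$, so Phase I lasts at least until $t_0$ for every $s$. By Definition 1, the path $p_s$ of $D_1$ depends continuously on $s$, uniformly on $[0,t]$ for each $t<t_0$. The speed bound extends this to $[0,t_0]$. This contradicts Lemma 3. ∎

The strategy space of [1] consists of all state feedbacks $G$, which map the joint position $z\in\mathbb R^8$ to the two defender velocities. For measurable $G$, let $K_\delta(z)$ be the closed convex hull of the essential range of $G$ on the ball of radius $\delta$ about $z$. Given an attack, a *Filippov solution* [13] is a pair of defender paths whose velocity lies in $\bigcap_{\delta>0}K_\delta(z(t))$ for almost every $t$.

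**Corollary 1 (Measurable State Feedback).** *Under the hypotheses of Theorem 1, every measurable state feedback has a losing Filippov solution against some attack $s$. If the defenders follow this solution until $t_0$ or an earlier capture, they lose whatever they do afterward.*

*Proof.* Mollify $G$ at scale $1/k$. This gives smooth admissible feedbacks with $G_k(z)\in K_{1/k}(z)$. Solve their equations on $[0,t_0]$, ignoring captures. Lemma 3 gives a parameter $s_k$ that satisfies (2).

Along a subsequence, $s_k$ converges, the paths converge uniformly to some $z(t)$, and the velocities converge weakly. For each $\delta>0$ and all large $k$, the defender velocities lie in $K_\delta(z(t))$. By Mazur's lemma the limit is a Filippov solution. Condition (2) passes to the limit, and the proof of Theorem 1 shows that it implies defeat. ∎

**Corollary 2 (Uniform Gain in Payoff).** *Label the agents as in [1], so that $0<\Phi=\phi_{11}\le\phi_{22}$, and let $B$ be the point of $\mathcal A_{11}$ nearest to $T$. Suppose that $\mathcal L(D_1,B)$ meets the interior of $\mathcal A_{21}$ and that $B$ is interior to $\mathcal A_{12}$. Then there is $\varepsilon>0$ such that every continuous defense concedes $J\le(1-\varepsilon)\Phi$ to some attack.*

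*Proof.* Compute $a_i$, $d_j$ and $\tau$ with $y=(1-\varepsilon)B$ in place of $T$. For small $\varepsilon$, the point $y$ lies in $\mathcal A_{12}$ but outside $\mathcal A_{11}\cup\mathcal A_{22}$. Thus $d_1<a_1\le d_2<a_2$. The segment $\mathcal L(D_1,y)$ also meets $\mathcal A_{21}$.

Fix points $X_\pm\in\mathcal A_{21}$ strictly on opposite sides of the line $D_1B$. As $\varepsilon\to0$, we have $a_1\to|B-D_1|$, while
$$\liminf\tau\ge\min_\pm\big(|X_\pm-D_1|+|X_\pm-B|\big)>|B-D_1| .$$
So for some small $\varepsilon$, independent of the defense, the proof of Theorem 1 applies with target $y$. Some attack brings $A_1$ to $y$, unless an attacker reaches $T$ first. ∎

### B. Margin Required by Assignment-Based Policies

Consider $N\ge2$ fixed pairs $(A_i,D_i)$, with no ordering assumed. A policy specifies a defense for every initial state. We call it *assignment-based* if, until the first capture, the path of each $D_i$ is determined by its own initial position and the path of $A_i$. No continuity is assumed, and later play is unrestricted.

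The next lemma shows that margins multiply when one defender takes over another's attacker. It is also needed in Section IV-C.

**Lemma 4.** *Let $\mu_i\in(0,1)$ satisfy $\prod_i\mu_i\ge\nu$, and suppose $\phi_{\mu_i}(A_i,D_i)\ge r>0$ for all $i$. Let each pair use its $\mu_i$-law. When $A_i$ is removed with $D_j$, $j\ne i$, let $D_i$ take over $A_j$ with ratio $\mu_i\mu_j$. Then the defenders win, with $J\ge r$.*

*Proof.* Every ratio in use is a product of distinct original ratios, so it lies in $[\nu,1)$. The inequality $\phi_\mu(A,D)\ge r$ means that $|y-A|>\mu|y-D|$ whenever $|y|<r$. Lemma 1 preserves it between captures.

If $A_i(t)=D_j(t)$, then for $|y|<r$,
$$|y-A_j(t)|>\mu_j|y-D_j(t)|=\mu_j|y-A_i(t)|>\mu_i\mu_j|y-D_i(t)| .$$
So the new pair satisfies the inequality too. Simultaneous captures can be processed one at a time. By Lemma 1, each next capture occurs in finite time. ∎

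**Theorem 2 (Sharp Margin).** *Let $\mu>0$. Some assignment-based policy wins from every initial state with $|A_i|>\mu|D_i|$ for all $i$ if and only if $\mu\ge\nu^{1/N}$.*

*Proof.* If $\mu\ge\nu^{1/N}$, apply Lemma 4 with every $\mu_i=\nu^{1/N}$.

Otherwise, fix a policy and choose $\lambda\in(\mu,\nu^{1/N})$. Put $r_k=\nu\lambda^{-k}$, so that $r_N>1$. Place $D_k$ at $(r_k,0)$. Let $A_1$ run from $(\nu,0)$ to $T$, arriving at time $1$.

Fix a small $h>0$. For $k=1,\dots,N-1$ in turn, the path of $A_k$ determines that of $D_k$ on $[0,h]$. The quotients $(D_k(h)-D_k(t))/(h-t)$, for $0\le t<h$, trace a locally Lipschitz curve, which has zero area. Choose $w_k$ off this curve with $|w_k|<\nu$, and set
$$A_{k+1}(t)=D_k(h)-(h-t)w_k .$$
This attacker meets $D_k$ at time $h$ and no earlier, and it stays within $2h$ of $(r_k,0)$.

For small $h$, there are no other meetings by time $h$, and $|A_i|>\mu|D_i|$ for all $i$. After time $h$ only $A_1$ and $D_N$ remain. Since $r_N>1$, the attackers win by (1). ∎

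**Remark 1.** The 1v1 analysis asks only for $|A_i|>\nu|D_i|$. With interception the required ratio is $\sqrt\nu$ for two pairs. As $N$ grows it tends to $1$, the ratio for defenders with no speed advantage.

### C. Continuous Defense against Interception

We now show that $\tau$ can be approached by a continuous law. The defender uses parallel pursuit [14], with a small sideways bias, whenever that steers it below the direction to $T$. Otherwise it heads for $T$.

**Lemma 5 (Passing Law).** *Let $\tau<t^*<a_2$. There is a nonanticipative map from paths of $A_2$ to paths of $D_1$ on $[0,t^*]$, continuous in the uniform norm, under which $D_1$ never meets $A_2$ and $D_1(t^*)=T$.*

*Proof.* If $\mathcal A_{21}$ misses $L$, the defender runs along $L$ and waits at $T$. A meeting on the way would lie in $\mathcal A_{21}$, and $A_2$ cannot reach $T$ by time $t^*$. So assume that $\mathcal A_{21}$ meets $L$, and write $A=A_2(t)$, $D=D_1(t)$.

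*Step 1: the law.* Fix a small $\eta>0$ with $\kappa=\nu+\eta<1$. Let $\ell=|A-D|$. Let $\omega$ and $\chi$ be continuous arguments of $A-D$ and $-D$, with initial values $\omega_0$ and $0$. For a vector $w$, write $w^\perp=w\cdot u(\omega+\pi/2)$. Put
$$\tilde w=\dot A-\eta\,u(\omega+\pi/2),\qquad \dot D=u\big(\min\{\chi,\ \omega+\arcsin\tilde w^\perp\}\big), \tag{3}$$
and stop on reaching $T$. Since $|\tilde w|\le\kappa<1$, the law is locally Lipschitz in $(A,D,\dot A)$ while $D\ne A$ and $D\ne T$.

*Stage 1* is the initial interval on which $\omega-\chi<\arcsin\kappa$. It is nonempty by (G3).

*Step 2: a bound on the remaining time.* For $|w|\le\kappa$, let $v(w)=u(\omega+\arcsin w^\perp)$. The vector $v(w)-w$ is a positive multiple of $u(\omega)$, of length at most $2$. Hence there is $\sigma(w)\ge\ell/2$ with
$$A-D=\sigma(w)\,(v(w)-w). \tag{4}$$
Define
$$X(w)=A+\sigma(w)w=D+\sigma(w)v(w),\qquad F(w)=\sigma(w)+|X(w)|,$$
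$$\Lambda=\{w:|w|\le\kappa,\ \omega+\arcsin w^\perp\le\chi\},\qquad W=\max_\Lambda F .$$
Call $w\in\Lambda$ an *edge point* if $\omega+\arcsin w^\perp=\chi$.

During Stage 1, $\Lambda$ is the intersection of a disc with a half-plane. It has nonempty interior and varies continuously, so $W$ is continuous. Also $W>|D|$, because some $X(w)$ with $w\in\Lambda$ lies off $\mathcal L(D,T)$.

In Stage 1, (3) gives $\dot D=v(w^\circ)$ with $w^\circ\in\Lambda$. Here $w^\circ=\tilde w$ if $\tilde w\in\Lambda$, and otherwise $w^\circ$ is any edge point. In both cases $\dot D^\perp\le\tilde w^\perp$, so
$$\ell\dot\omega=\dot A^\perp-\dot D^\perp\ge\eta. \tag{5}$$

At time $0$, the set $X(\Lambda)$ lies in $\mathcal A_\kappa(A_2,D_1)\cap H_-$. These compact sets decrease to $\mathcal A_{21}\cap H_-$ as $\eta\to0$. By (G2), we can therefore choose $\eta$ so that
$$\kappa t^*<|A_2|,\qquad W(0)+\frac{2\eta t^*}{1-\kappa}<t^*. \tag{6}$$

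*Step 3: geometry of Stage 1.* Let $H=\{x:x\cdot A_2>0\}$, where $A_2$ is the initial position. A point of $L\cap\mathcal A_{21}$ is within $\nu d_1<|A_2|$ of $A_2$, so it lies in $H$. Hence $D_1\in H$.

Consider the maximal initial part of Stage 1 on which
$$\ell>0,\qquad D\in H,\qquad t+W<t^*. \tag{7}$$
On this interval, each $w\in\Lambda$ satisfies $|X(w)-A_2|\le\kappa(t+\sigma(w))<|A_2|$. So $X(w)\in H$.

Since $D\in H$, we have $|\chi|<\pi$ and thus $\omega<3\pi/2$. From (5) and $\dot\ell\ge-2$ we get $\frac{d}{dt}\log\ell\ge-2\dot\omega/\eta$. Therefore
$$\ell\ge\ell_0:=\ell(0)e^{-3\pi/\eta}.$$
Moreover, $\dot D=(X(w^\circ)-D)/\sigma(w^\circ)$ implies $\frac{d}{dt}(D\cdot A_2)\ge-(2/\ell_0)\,D\cdot A_2$. So the first two conditions in (7) hold with positive margins.

*Step 4: decrease of $W$.* At an edge point, $X(w)$ lies on the ray from $D$ through $T$. Both $D$ and $X(w)$ lie in $H$, so $X(w)\in\mathcal L(D,T)$ and $F(w)=|D|<W$. Thus no maximizer is an edge point.

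By compactness, on a short time interval all maximizers remain in $\Lambda$ throughout the interval. Hence $W$ is locally Lipschitz. For almost every $t$, its derivative equals that of $F(w^*)$ with a maximizer $w^*$ held fixed.

Use the superscripts $*$ and $\circ$ for values at $w^*$ and $w^\circ$, and put
$$m=\frac{X^*}{|X^*|},\qquad k=\frac{1+m\cdot w^*}{1-v^*\cdot w^*},\qquad q=kv^*+m .$$
Then $|q|\le2/(1-\kappa)$. Differentiating $|A+\sigma w-D|=\sigma$ gives, at $w^*$,
$$dF=q\cdot(dA+\sigma^*dw)-k\,v^*\cdot dD .$$
Since $w^*$ is a local maximizer on the whole disc $|w|\le\kappa$, we have $q\cdot(\tilde w-w^*)\le0$. If $\tilde w\notin\Lambda$, take $w^\circ$ to be the edge point on $\mathcal L(w^*,\tilde w)$. In either case $q\cdot\tilde w\le q\cdot w^\circ$. Consequently
$$\dot W\le\eta|q|+k\,v^*\cdot(w^\circ-v^\circ)+m\cdot w^\circ .$$
By (4), $w^\circ-v^\circ=-(\sigma^*/\sigma^\circ)(v^*-w^*)$. Substituting,
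$$1+\dot W-\eta|q|\le\frac{(\sigma^\circ+m\cdot X^\circ)-(\sigma^*+m\cdot X^*)}{\sigma^\circ}\le\frac{F(w^\circ)-F(w^*)}{\sigma^\circ}\le0 .$$

By (6), the last condition in (7) also holds with a positive margin. Hence (7) holds throughout Stage 1. This stage ends at a time $t_1$ with
$$\omega-\chi=\arcsin\kappa,\qquad \ell\ge\ell_0,\qquad D\ne T,\qquad t_1+|D|<t^* .$$

*Step 5: the final run.* When $\omega-\chi\ge\arcsin\kappa$, law (3) heads for $T$. Along a straight run $\chi$ is constant, and $\ell\dot\omega=\dot A^\perp+\sin(\omega-\chi)$ is positive when $\omega-\chi$ is near $\arcsin\kappa$. So $\omega-\chi>\arcsin\kappa$ after $t_1$, and the run continues.

The component of $A-D$ along the fixed vector $u(\omega(t_1)+\pi/2)$ starts at zero and grows at rate at least $\kappa-\nu=\eta$. Hence
$$\ell\ge\max\{\eta(t-t_1),\ \ell_0-2(t-t_1)\}\ge\eta\ell_0/3 .$$
The defender reaches $T$ before $t^*$. While it waits there, $\ell\ge|A_2|-\nu t^*$. So $\ell\ge c$ on $[0,t^*]$, for some $c>0$ independent of the attacker's path.

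*Step 6: continuity.* By Gronwall's inequality, the path of $D$ depends continuously on $\dot A\in L^1$ up to any time before arrival. Shortly before arrival, $\omega-\chi>\arcsin\kappa$, so nearby solutions are also on their final runs. The dependence is therefore continuous on all of $[0,t^*]$.

To obtain continuity in the uniform norm, apply (3) to the filtered path $\bar A$ defined by
$$\frac{d\bar A}{dt}=\frac{A-\bar A}{\delta},\qquad \bar A(0)=A_2,\qquad 0<\nu\delta<c .$$
Then $|A-\bar A|\le\nu\delta$, so $\bar A$ is an admissible attacker path. Its velocity depends continuously on $A$ in the uniform norm. The distance from the defender to the real attacker is at least $c-\nu\delta>0$. ∎

**Theorem 3 (Condition for a Winning Continuous Defense).** *Let $\Phi>0$ and $\min\{d_2,\tau\}<a_1$. Then some continuous defense wins against every attack.*

*Proof.* Defender $D_2$ runs straight toward $T$ and waits if it arrives. If $d_2<a_1$, choose $t^*\in(d_2,a_1)$ and let $D_1$ do the same. Otherwise, choose $t^*\in(\tau,a_1)$ and let $D_1$ use Lemma 5. For $t\le t^*$,
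$$|A_i(t)|/\nu\ge a_i-t>0,\qquad|D_1(t)|\le t^*-t,\qquad|D_2(t)|=\max\{d_2-t,0\}.$$

Suppose a capture occurs by time $t^*$. These bounds show that any surviving pair satisfies $|A|>\nu|D|$, except possibly $(A_1,D_2)$ in the second case. That pair survives only if $D_1$ meets $A_2$, which Lemma 5 excludes. So the surviving defender wins with the $\nu$-law.

Suppose no capture occurs by $t^*$. Fix in advance $\mu_2\in(\nu,1)$ with $\mu_2\max\{d_2-t^*,0\}<\nu(a_2-t^*)$, and let $\mu_1=\nu/\mu_2$. Since $D_1(t^*)=T$, each pair has $\phi_{\mu_i}>0$ at time $t^*$. The defenders now win by Lemma 4.

The switching time $t^*$ is fixed, and the $\mu_i$-laws are smooth along the play until the first capture. So the defense is continuous. ∎

The dodge of Chernous'ko [8] suggests postponing the choice of side until the interceptor is close. This recovers the states lost in Theorem 1.

**Corollary 3 (Discontinuous Defense).** *If $\Phi>0$, some defense wins against every attack. Under the hypotheses of Theorem 1, it is necessarily discontinuous.*

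*Proof.* Choose $0<\varepsilon<\min\{|A_2-D_1|,\ (1-\nu)(a_1-d_1)/2\}$. Both defenders run toward $T$ until the first time $t$ at which $D_1(t)=T$ or $|A_2(t)-D_1(t)|=\varepsilon$. Captures up to that time are handled as in Theorem 3.

If $D_1(t)=T$, the current value of $\tau$ is zero. Otherwise the current disc $\mathcal A_{21}$ lies within $\varepsilon/(1-\nu)$ of $D_1(t)$. In both cases,
$$\tau\le d_1-t+\frac{2\varepsilon}{1-\nu}<a_1-t\le\min_i\frac{|A_i(t)|}{\nu}.$$
Also $|D_2(t)|<|A_2(t)|/\nu$. The second construction in the proof of Theorem 3 uses only these inequalities, so it wins from this state. ∎

## V. Examples

### A. Example 1: The State of Das et al.

The examples in [1] use $\nu=2/3$ and
$$D_1=(-1.5,0.7),\quad D_2=(-1.7,0.3),\quad A_1=(-0.9,0.7),\quad A_2=(-1.2,0.4).$$
Here $(d_1^2,a_1^2,d_2^2,a_2^2)=(2.74,\,2.925,\,2.98,\,3.6)$, so $d_1<a_1<d_2<a_2$.

The disc $\mathcal A_{21}$ has center $(-0.96,0.16)$ and squared radius $0.2592$. It contains the midpoint of $L$. It also contains $(-0.76,0.62)$ and $(-1,0)$, which lie on opposite sides of $L$. At these points $f$ equals $\sqrt{0.554}+\sqrt{0.962}>1.725$ and $\sqrt{0.74}+1>1.86$, whereas $a_1<1.711$. Thus $\tau>a_1$.

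It was shown in [1] that the nominal policy loses from this state. By Theorem 1, every continuous defense does.

### B. Example 2: A State That a Continuous Defense Saves

Move $A_1$ to $(-0.9,0.8)$ and $D_2$ to $(-1.8,0.4)$. Then $a_1\approx1.806$ and $d_2\approx1.844$, and the order of the four travel times is unchanged.

The one-attacker deviation of [1] still defeats the nominal policy. Attacker $A_2$ intercepts $D_1$ at $t\approx0.303$, while $D_2$ cannot touch $A_2$ before $t=0.36$. Then $A_1$ turns toward $T$ and arrives at $t\approx1.808<d_2$.

Now measure position along $L$ from $D_1$, and perpendicular to $L$. The smaller cap of $\mathcal A_{21}$ lies in the rectangle $[0.28,1.16]\times[0,0.25]$. The convex function $f$ is below $1.78$ at all four corners, so $\tau<a_1$. By Theorem 3, a continuous defense wins against every attack.

### C. Example 3: Arbitrary Speed Ratio

For any $\nu\in(0,1)$, take $D_1=(-1,0)$ and $A_2=(-x,0)$ with $\nu<x<1$. Then $L$ passes through the interior of $\mathcal A_{21}$, so $\tau>1$. Place the other agents so that $1<a_1<d_2<\min\{\tau,x/\nu\}$.

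The hypotheses of Theorem 1 hold at this state and at all nearby states. So for every speed ratio there is an open set of states from which the defenders can win, but not with a continuous defense.

## VI. Conclusion

In the planar 2v2 game with point capture, a state with $\Phi>0$ is lost by every continuous defense exactly when $a_1\le\min\{d_2,\tau\}$. In that region, the weakness found in [1] persists even for defenders that observe all agents and cooperate fully, as long as they respond continuously.

The attack uses knowledge of a deterministic defense, and we make no claim about randomized defenses. The winning continuous defense uses memory, including a filter and a clock. It remains open whether a memoryless, locally Lipschitz feedback wins on the same set, and what payoff continuous defenses can guarantee there.
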